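\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\n}{\mathbf n}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Observability of the Schrödinger equation from an interior surface in an expanding domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a domain at rest, the values of a Schrödinger wave on a closed interior surface need not determine the wave. We show that expansion of the domain removes this obstruction in every dimension. Let a star-shaped domain dilate at constant speed. If a compact part of a smooth interior region observes the static equation in every positive time, then the boundary of that region observes the moving equation in every positive time. The estimate holds in sufficiently high Sobolev norms and loses one derivative, which cannot be avoided in general. In a cube it holds in the energy norm, for every smooth closed surface. Assuming observability of the wave equation, we also treat variable dilations and slow outward deformations, up to a compact term. A uniqueness theorem removes that term for several classes of motions, including non-resonant analytic breathing walls.
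\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be bounded, open and connected. Let $(\Phi_t)_{t\ge0}$ be a smooth family of diffeomorphisms of $\R^d$ with $\Phi_0=\mathrm{id}$, and put $\Omega_t=\Phi_t(\Omega)$. We study
\begin{equation}\label{S}\tag{S}
\begin{cases}
Pu:=i\partial_tu+\Delta u=0 & x\in\Omega_t,\\
u=0 & x\in\partial\Omega_t,\\
u(0,\cdot)=u_0 .
\end{cases}
\end{equation}
Throughout, $\omega$ is a fixed non-empty open set with $C^\infty$ boundary $\Gamma$, and $\overline\omega\subset\Omega_t$ for all $t$. We measure only the values of $u$ on $\Gamma$. For $\tau>0$ set
\[
N_k(u)^2=\sum_{j=0}^k\int_0^\tau\!\!\int_\Gamma|\partial_t^ju|^2\,d\sigma\,dt\in[0,\infty].
\]
The estimates we prove have the form
\begin{equation}\label{goal}
\|u_0\|_{H^{2k-1}}\le C\,N_k(u),
\end{equation}
see Theorems \ref{general}, \ref{linear} and \ref{cube}. A time derivative counts as two space derivatives, so one derivative is lost.

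When the wall is at rest, \eqref{goal} can fail for every $k$ and $\tau$, even if the open set $\omega$ observes. For instance, if $d\le3$, the Dirichlet eigenfunction
\[
\prod_m\sin\pi x_m\cdot\sum_m(4\cos^2\pi x_m-1)
\]
of the unit cube vanishes on the smooth closed surface $\sum_m\cos^2\pi x_m=d/4$. Hoang \cite[Theorem 2.5]{Ho} discovered that on the interval $(0,1+\varepsilon t)$ the motion of the wall removes the corresponding obstruction at a point. His proof uses the series of Doescher and Rice \cite{DR} and an inequality of Ingham type. It is therefore tied to dimension one and to constant speed. He also pointed out the lack of results for periodic walls of Fermi--Ulam type.

We show that the phenomenon has a cause which depends neither on spectral gaps nor on the dimension. If $u$ vanishes on $\Gamma$, its restriction to $\omega$ solves a static Dirichlet problem, so all its higher energies in $\omega$ are conserved. The receding wall, on the other hand, shifts the wave to lower frequencies. At high frequency, the energy of order $m$ in $\Omega_t$ decreases by a factor that is exponentially small in $m$. If $\omega$ sees a fraction of this energy that does not depend on $m$, the two facts are incompatible for large $m$. This gives \eqref{goal} up to a compact term. We remove that term with a uniqueness theorem based on recurrence and conservation of mass. In the cube, a study of defect measures brings $k$ down to $1$.

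Moving point sensors were studied by Khapalov \cite{Kh} and Castro \cite{Ca}, and oscillating hypersurfaces for the heat equation by Castro and Zuazua \cite{CZ}. Haak and Hoang \cite{HH} treated a string with a moving end. For the Schrödinger equation on the circle, Jaming and Komornik \cite{JK} considered oblique segments, and Haak, Jaming, Wang and Wang \cite{HJWW} considered curved trajectories. In higher dimensions, Galkowski and Léautaud \cite{GL} observe waves from a fixed interior hypersurface using both Cauchy data. Lower bounds for the Dirichlet trace alone are delicate even for single eigenfunctions. Bourgain and Rudnick \cite{BR} proved uniform ones for curved analytic hypersurfaces in tori of dimension two and three. We know of no earlier estimate of the form \eqref{goal} in a moving domain of dimension $d\ge2$.

\section{Main Results}

A \emph{solution} of \eqref{S} is a continuous function of $t$ with values in $H^1(\R^d)$, with $u(t)\in H^1_0(\Omega_t)$, that satisfies the equation in the sense of distributions inside the moving domain. Its $L^2$ norm is conserved. For smooth $\Omega$, solutions exist for all $H^1_0$ data and all times \cite{DJ}. For linear dilations they are given by \eqref{DRf} below. We call the motion \emph{analytic} if $t\mapsto\Phi_t$ is real analytic with values in $C^2(K)$ for every closed ball $K$.

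Let $H$ and $H_\omega$ be the positive Dirichlet Laplacians of $\Omega$ and $\omega$. Let $(\phi_m)$ be a real orthonormal eigenbasis of $H_\omega$, with eigenvalues $\lambda_m$. We write $\|\cdot\|_G$ for the norm of $L^2(G)$, and omit $G$ when it is the whole domain.

\subsubsection*{Uniqueness}

The first result needs no control condition on $\omega$.

\begin{theorem}\label{unique}
Let $\tau>0$ and assume one of the following.
\begin{itemize}
\item[(a)] The motion is analytic on $[0,\infty)$, the sets $\Omega_t$ are non-decreasing, and $\Omega_{t_2}\not\subset\overline{\Omega_{t_1}}$ for some $0<t_1<t_2$.
\item[(b)] The motion is analytic and $p$-periodic, $2\pi/p$ is not in the rational span of the $\lambda_m$, and $\overline{\Omega_{t_1}}\subset\Omega_{t_2}$ for some $t_1,t_2>0$.
\item[(c)] $\Omega_t$ equals a fixed domain $\Omega_*$ on an open subinterval of $(0,\tau)$, and $\overline{\Omega_{t_1}}\subset\Omega_*$ for some $t_1\in(0,\tau)$.
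\end{itemize}
Then every solution on $[0,\infty)$ that vanishes on $(0,\tau)\times\Gamma$ is zero.
\end{theorem}

\subsubsection*{General moving walls}

Let $\Omega$ be smooth. Denote by $\n$ the outer normal and by $v$ the outward normal velocity of the wall. We say that the domain \emph{expands} on a time interval if, for some smooth function $c>0$,
\begin{equation}\label{E}
v(t,x)\ge c(t)\,x\cdot\n\qquad(x\in\partial\Omega_t).
\end{equation}
This holds if $v>0$. It also holds if $\Omega_t=\ell(t)\Omega$ with $\ell'>0$.

Let $(\Theta_r)$ be a smooth family of diffeomorphisms of $\R^d$ with $\Theta_0=\mathrm{id}$. We use the following hypothesis on domains at rest.
\begin{itemize}
\item[(W)] There are an open set $\omega_0\Subset\omega$ and $T,C,r_0>0$ such that, for $|r|\le r_0$, every finite energy solution $F$ of the Dirichlet wave equation in $\Theta_r(\Omega)$ has energy at most $C\int_0^T\|\partial_tF\|_{\omega_0}^2\,dt$.
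\end{itemize}

\begin{theorem}\label{general}
Let $\Omega$ be smooth and assume (W). There is $\delta_0>0$ with the following property. Suppose that for small $t\ge0$ the domain expands and
\[
\Omega_t=\ell(t)\,\Theta_{\delta t}(\Omega),
\]
where $0\le\delta\le\delta_0$ and $\ell$ is any smooth function with $\ell(0)=1$. Then for every $\tau>0$ there is $k_0$ such that, for $k\ge k_0$, all solutions that are smooth up to the wall satisfy
\begin{equation}\label{gen}
\|u_0\|_{H^{2k-1}(\Omega)}\le C_k\bigl(N_k(u)+\|u_0\|\bigr).
\end{equation}
In each case of Theorem \ref{unique}, the term $\|u_0\|$ can be omitted.
\end{theorem}

For pure dilations ($\Theta_r=\mathrm{id}$) there is no restriction on the speed, and (W) follows from the geometric control condition in $\Omega$ \cite{BLR}. For the stability of wave observability under deformation, see \cite{BDL}. Condition (W) holds for every $\omega$ if $d=1$. It holds in a simply connected, non-convex planar domain with analytic boundary if $\omega_0$ is the complement of a thin collar. It fails in smooth convex domains of dimension $d\ge2$, where rays glide along the wall.

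As an example, take $\Omega_t=(1+\varepsilon\sin\alpha t)\Omega$ with $0<\varepsilon<1$, where $r\overline\Omega\subset\Omega$ for $0<r<1$ and (W) holds. For all $\alpha>0$ outside a countable set, Theorem \ref{general} gives \eqref{goal} in every positive time, for smooth solutions and large $k$. Observation at a point $a$ of the interval $(0,\ell(t))$ is included: take odd solutions with $\Omega=(-1,1)$ and $\omega=(-a,a)$.

\subsubsection*{Linear moving walls}

Now let $\Omega$ be star-shaped, that is, $r\Omega\subset\Omega$ for $0<r\le1$. No regularity of $\partial\Omega$ is required. Let $\Omega_t=\ell(t)\Omega$ with $\ell(t)=1+\varepsilon t$ and $\varepsilon>0$. The solutions are
\begin{equation}\label{DRf}
u(t,x)=\ell^{-d/2}e^{i\varepsilon|x|^2/4\ell}\,w(s,x/\ell),\qquad s=t/\ell(t),\qquad w(s)=e^{-isH}w_0,
\end{equation}
where $w_0=e^{-i\varepsilon|x|^2/4}u_0$. The natural Sobolev norms are $|u_0|_r=\|H^{r/2}w_0\|$. For this motion, observability of the static Schrödinger equation from the open set is enough.

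\begin{theorem}\label{linear}
Assume that there is an open set $\omega_0\Subset\omega$ such that, for every $T>0$,
\begin{equation}\label{O}
\|z_0\|^2\le C_T\int_0^T\|e^{-isH}z_0\|_{\omega_0}^2\,ds\qquad(z_0\in L^2(\Omega)).
\end{equation}
Then for all $\varepsilon,\tau>0$ there is $k_0\ge1$ such that
\[
|u_0|_{2k-1}\le C_k\,N_k(u)
\]
whenever $k\ge k_0$ and $|u_0|_{2k-1}<\infty$. If $\tau$ is large enough, one can take $k_0=1$.
\end{theorem}

In the cube, neither a condition on $\omega$ nor a large $k$ is needed.

\begin{theorem}\label{cube}
Let $\Omega_t=(0,1+\varepsilon t)^d$ with $d\ge1$ and $\varepsilon>0$. For every non-empty smooth open set $\omega\Subset(0,1)^d$ and every $\tau>0$ there is $C$ such that
\[
\|u_0\|_{H^1_0}^2\le C\int_0^\tau\!\!\int_{\partial\omega}\bigl(|u|^2+|\partial_tu|^2\bigr)\,d\sigma\,dt\qquad(u_0\in H^1_0).
\]
\end{theorem}

\begin{proposition}\label{sharp}
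Let $\Omega=(-1,1)$, $\omega=(-a,a)$ with $0<a<1$, and $\varepsilon=\pi/a$. If $k\ge0$ and $r>2k-1$, then the inequality $|u_0|_r\le CN_k(u)$ fails for every $\tau$ and $C$, even for odd solutions.
\end{proposition}

So the loss of one derivative cannot be reduced in the generality of these theorems. The case $k=r=0$ also shows that the speed $\varepsilon=\pi/a$ must be excluded from the lossless estimate of \cite[Theorem 2.5]{Ho}. Similar resonant slopes appear in \cite{JK}. We do not know whether the loss is necessary when $d\ge2$, or whether $k_0=1$ is always possible in Theorem \ref{linear}.

\section{Proof of the main results}

It is essential that some constants do not depend on the order of differentiation. Those that may depend on it are written $C_j$ or $C_k$.

\subsection{The multiplier lemma}

The next lemma is the classical multiplier identity \cite{Ma}, written in a moving domain.

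\begin{lemma}\label{mult}
Let $\Omega$ be smooth and let $q(t,x)$ be a smooth real vector field. If $U$ is smooth and vanishes on $\partial\Omega_t$, then
\[
\int_{\partial\Omega_t}q\cdot\n\,|\partial_\n U|^2
=2\re\int_{\Omega_t}\sum_{l,m}\partial_lq_m\,\partial_lU\,\partial_m\overline U+r_1(t)+r_2'(t),
\]
where $|r_1|+|r_2|\le C(\|PU\|+\|U\|)\|U\|_{H^1}$ at each time.
\end{lemma}

\begin{proof}
Put $M=2q\cdot\nabla+\dv q$. Integration by parts in $x$ gives
\[
\re\int\Delta U\,\overline{MU}=\int_{\partial\Omega_t}q\cdot\n|\partial_\n U|^2-2\re\int\sum\partial_lq_m\partial_lU\partial_m\overline U-\re\int\overline U\,\nabla U\cdot\nabla\dv q .
\]
Since $M$ is formally skew-adjoint and $U$ vanishes on the wall,
\[
\re\int i\partial_tU\,\overline{MU}=-\frac12\frac{d}{dt}\im\int U\,\overline{MU}+\frac12\im\int U\,\overline{(\partial_tM)U}.
\]
Adding the two identities proves the lemma.
\end{proof}

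Apply the lemma in the fixed domain $\omega$, with $q=\n$ on $\Gamma$. For $z=e^{-itH_\omega}z_0$ we obtain
\begin{equation}\label{adm}
\|\partial_\n z\|_{(0,\tau)\times\Gamma}\le C_\tau\|\nabla z_0\|_\omega .
\end{equation}
We need the dual statement; compare \cite{LT}. For $U\in H^1(\omega)$ define $\Pi U\in H^1_0(\omega)$ by $\Delta\Pi U=\Delta U$. Then $\|\nabla\Pi U\|_\omega\le\|\nabla U\|_\omega$.

\begin{lemma}\label{inside}
Let $U\in C([0,\tau];H^1(\omega))$ solve $PU=0$ and have trace $f\in H^1(0,\tau;L^2(\Gamma))$. For $t,t'\in[0,\tau]$ and $\omega'\Subset\omega$,
\begin{gather}
\bigl\|\nabla\bigl(\Pi U(t)-e^{-i(t-t')H_\omega}\Pi U(t')\bigr)\bigr\|_\omega\le C_\tau\|\partial_tf\|_{(0,\tau)\times\Gamma},\label{in1}\\
\|\nabla U(t)\|_{\omega'}\le C\bigl(\|\nabla U(t')\|_\omega+\|U(t)\|_\omega\bigr)+C_\tau\|\partial_tf\|_{(0,\tau)\times\Gamma}.\label{in2}
\end{gather}
The constant $C$ depends only on $\omega$ and $\omega'$.
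\end{lemma}

\begin{proof}
Let $p_m=\int_\omega\nabla U\cdot\nabla\phi_m$. Green's formula and the equation give
\[
p_m=\lambda_m\int_\omega U\phi_m+\int_\Gamma f\,\partial_\n\phi_m,\qquad \frac{d}{dt}\int_\omega U\phi_m=-ip_m .
\]
Hence $p_m'=-i\lambda_mp_m+\int_\Gamma\partial_tf\,\partial_\n\phi_m$. If $z=e^{-itH_\omega}z_0$ is a finite sum of modes, it follows that
\[
\frac{d}{dt}\int_\omega\nabla\Pi U\cdot\nabla\overline z=\int_\Gamma\partial_tf\,\partial_\n\overline z .
\]
Integrate, use \eqref{adm}, and take the supremum over $\|\nabla z_0\|_\omega=1$. This proves \eqref{in1}. Since $U-\Pi U$ is harmonic,
\[
\|\nabla(U-\Pi U)\|_{\omega'}\le C\|U-\Pi U\|_\omega\le C(\|U\|_\omega+\|\nabla\Pi U\|_\omega),
\]
and \eqref{in2} follows.
\end{proof}

\subsection{Energy estimates}

Let $\Omega$ be smooth. Choose a smooth real field $b$ that vanishes near $\overline\omega$ and satisfies $b\cdot\n=v$ on the wall. Then $X=\partial_t+b\cdot\nabla$ is tangent to the moving wall and equals $\partial_t$ near $\overline\omega$. For a smooth solution $u$ and $j\ge1$ put
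\[
U=X^ju,\qquad E(t)=\|\nabla U(t)\|^2,\qquad S_m=\sup_{0\le t\le\tau}\|u(t)\|_{H^m(\Omega_t)},\qquad \mathcal E=S_{2j}S_{2j+1}.
\]

\begin{lemma}\label{red}
For $0\le t\le\tau$ we have $\|U(t)\|+\|PU(t)\|\le C_jS_{2j}$ and
\begin{equation}\label{equiv}
S_{2j+1}^2\le C_j\bigl(E(t)+\mathcal E\bigr).
\end{equation}
If \eqref{E} holds on $[0,t_0]\subset[0,\tau]$ with $c\ge c_0>0$, then
\begin{equation}\label{shift}
E(t_0)\le e^{-2(2j+1)c_0(t_0-t)}E(t)+C_j\mathcal E\qquad(0\le t\le t_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $O_m$ denote any spatial differential operator of order at most $m$, with smooth coefficients, applied to $u$. Since $\partial_tu=i\Delta u$, we have $XO_m=O_{m+2}$, and so $U=O_{2j}$.

Modulo a first order spatial operator, $[P,X]$ equals $B=2\sum\partial_lb_m\,\partial_l\partial_m$. The commutator $[X,B]$ is spatial and of order two. Therefore
\begin{equation}\label{comm}
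PU=jBX^{j-1}u+O_{2j-1},\qquad XPU=jBU+O_{2j+1}.
\end{equation}
This proves the first assertion.

Write $f\simeq g$ if $f-g=r_1+r_2'$ with $|r_1|+|r_2|\le C_j\mathcal E$. Put
\[
Q=2\re\int\sum\partial_lb_m\,\partial_lU\,\partial_m\overline U .
\]
The function $U$ vanishes on the wall, so Lemma \ref{mult} gives $Q\simeq\int_{\partial\Omega_t}v|\partial_\n U|^2$. On the wall we also have $\partial_tU=-v\,\partial_\n U$. Thus
\[
E'=-\int_{\partial\Omega_t}v|\partial_\n U|^2-2\re\int PU\,\partial_t\overline U .
\]
Replacing $\partial_t$ by $X$ in the last integral costs at most $C_j\mathcal E$. Use the transport formula $\frac d{dt}\int_{\Omega_t}F=\int_{\Omega_t}(XF+F\dv b)$, and then \eqref{comm}, to get
\[
-2\re\int PU\,\overline{XU}\simeq2\re\int XPU\,\overline U\simeq2j\re\int BU\,\overline U\simeq-2jQ .
\]
We have shown that
\begin{equation}\label{key}
E'\simeq-(2j+1)\,Q\simeq-(2j+1)\int_{\partial\Omega_t}v\,|\partial_\n U|^2 .
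\end{equation}

By \eqref{E}, the last integral is at least $\int_{\partial\Omega_t}c\,x\cdot\n|\partial_\n U|^2$. Lemma \ref{mult} with $q=c(t)x$ shows that this is $\simeq2cE$. So $E'\le-2(2j+1)c_0E+r_1+r_2'$ on $[0,t_0]$, and Gronwall's lemma applied to $E-r_2$ proves \eqref{shift}.

Since $|Q|\le CE$, the first relation in \eqref{key} likewise gives $E(t')\le C_j(E(t)+\mathcal E)$ for all $t,t'\in[0,\tau]$. Finally, $X^mu$ vanishes on the wall and $X^{m+1}u=i\Delta X^mu+O_{2m+1}$. By elliptic regularity,
\[
\|X^mu\|_{H^{2(j-m)+1}}\le C_j\bigl(\|X^{m+1}u\|_{H^{2(j-m)-1}}+S_{2j}\bigr)\qquad(0\le m<j).
\]
Combining these inequalities proves \eqref{equiv}.
\end{proof}

\subsection{Uniqueness}

\begin{lemma}\label{analytic}
Let the motion be analytic on an open interval $J$, and let $u$ be a solution on $J$. If $u$ vanishes on $\Gamma$ during an open subinterval, then the functions $\gamma_m(t)=e^{i\lambda_mt}\int_\omega u(t)\phi_m$ are constant on $J$.
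\end{lemma}

\begin{proof}
They are constant on the subinterval, by the first display in the proof of Lemma \ref{inside}. By the Schwarz reflection principle, it suffices to show that near each $t_*\in J$ they are continuous boundary values of functions holomorphic in a lower half-disc. We use the parabolic evolution in imaginary time, as in \cite{Km}.

Take $\zeta\in C_c^\infty(\R^d)$ equal to $1$ near $\partial\Omega_{t_*}$ and to $0$ near $\overline\omega$. For $t$ near $t_*$, the map
\[
\Psi_t=\mathrm{id}+\zeta\,(\Phi_t\circ\Phi_{t_*}^{-1}-\mathrm{id})
\]
is a diffeomorphism that sends $\Omega_{t_*}$ onto $\Omega_t$ and fixes $\omega$ pointwise. The function $w=u\circ\Psi_t$ belongs to $C(H^1_0)\cap C^1(H^{-1})$ and solves an equation $w'=iA(t)w$. The operator $A(t)\in\mathcal L(H^1_0,H^{-1})$ extends holomorphically to a complex neighbourhood of $t_*$. Since $A(t_*)$ has principal part $\Delta$, the operators $-A$ satisfy a uniform G\aa rding inequality in a smaller neighbourhood.

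For small $\eta\ge0$, the parabolic equation $\partial_\eta W=A(t-i\eta)W$ therefore has an evolution system $\mathcal U_t(\eta,r)$ on $H^{-1}$, with constant domain $H^1_0$ \cite[Sections 5.6--5.7]{Pa}. The function $W(t,\eta)=\mathcal U_t(\eta,0)w(t)$ is bounded in $H^1_0$. Duhamel's formula for its difference quotients shows that it is Lipschitz with values in $H^{-1}$, and that
\begin{align*}
\partial_tW&=\mathcal U_t(\eta,0)w'(t)+\int_0^\eta\mathcal U_t(\eta,r)A'(t-ir)W(t,r)\,dr,\\
\partial_\eta W&=\mathcal U_t(\eta,0)A(t)w(t)-i\int_0^\eta\mathcal U_t(\eta,r)A'(t-ir)W(t,r)\,dr .
\end{align*}
Hence $\partial_tW=i\partial_\eta W$, so $W$ is holomorphic in $t-i\eta$. By the $H^1_0$ bound, it is holomorphic with values in $L^2$ and continuous up to $\eta=0$. Since $w=u$ on $\omega$, the claim follows.
\end{proof}

We also use Holmgren's theorem. The only characteristic hyperplanes of $P$ are $t=\mathrm{const}$. So a distribution solution that vanishes near $(t,x)$ vanishes near every point of the same connected component of the time slice.

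\begin{proof}[Proof of Theorem \ref{unique}]
In each case we construct an open interval $I\ni t_1$, a connected open set $G\not\subset\overline{\Omega_{t_1}}$ containing $\Omega_t$ for $t\in I$, and a function $u^*$ on $I\times G$ such that
\begin{equation}\label{star}
Pu^*=0,\qquad u^*=u\ \text{ on }I\times\omega,\qquad \|u^*\|_{I\times G}^2\le|I|\,\|u_0\|^2 .
\end{equation}

In cases (a) and (b), Lemma \ref{analytic} gives $u(t)|_\omega=\sum\gamma_me^{-i\lambda_mt}\phi_m$ for all $t>0$, with constants $\gamma_m$. Choose $T_n\to\infty$ with $e^{-i\lambda_mT_n}\to1$ for every $m$. Then $u(\cdot+T_n)\to u$ in $L^2(\omega)$, uniformly in time.

In case (a) take $G=\Omega_{t_2}$. In case (b) take $\overline{\Omega_{t_1}}\subset G\Subset\Omega_{t_2}$, and use Kronecker's theorem to arrange also that $T_n\to t_2-t_1$ modulo $p$. In both cases, if $I$ is small and $n$ is large, then $\Omega_t\subset G\subset\Omega_{t+T_n}$ for $t\in I$. Any weak limit of $u(\cdot+T_n)$ in $L^2(I\times G)$ satisfies \eqref{star}.

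In case (c) take $G=\Omega_*$ and a small interval $I\subset(0,\tau)$. Let $u^*$ be the solution in the static domain $G$ that equals $u$ while the wall rests. Its coefficients $\gamma_m$ are constant on $\R$ by Lemma \ref{analytic}. Those of $u$ are constant on $(0,\tau)$ because $u$ vanishes on $\Gamma$. So \eqref{star} holds again.

By Holmgren's theorem, $u^*=u$ on $\{t\in I,\ x\in\Omega_t\}$. This set already carries the mass $|I|\|u_0\|^2$. Hence $u^*$ vanishes on the rest of $I\times G$, which contains a non-empty open set. Holmgren's theorem now gives $u^*=0$ on $I'\times G$ for a subinterval $I'$. Conservation of mass implies $u=0$.
\end{proof}

\subsection{Observability for general moving walls}

The passage from waves to the Schrödinger equation through a Hautus test is classical for autonomous equations \cite{BZ,Mi}. See \cite{HHO} for a non-autonomous test. The next lemma allows the principal part to vary slowly. Fix open sets $\omega_0\Subset\omega_1\Subset\omega_2\Subset\omega_3\Subset\omega$.

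\begin{lemma}\label{hautus}
Assume (W). There is $\delta_0>0$ such that the following holds for the motions of Theorem \ref{general} and all small $t_0>0$. If $U$ is smooth, vanishes on the wall, and has compact time support in $(0,t_0)$, then
\[
\int\|\nabla U\|^2dt\le C\int\bigl(\|\nabla U\|_{\omega_3}^2+\|PU\|^2+\|U\|^2\bigr)dt .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: domains at rest.} Let $F\in H^2\cap H^1_0(\Theta_r(\Omega))$ and $\lambda\ge1$. Applying (W) and Duhamel's formula to $e^{i\lambda t}F$ gives
\[
\|\nabla F\|\le C\bigl(\lambda\|F\|_{\omega_0}+\|(\Delta+\lambda^2)F\|\bigr).
\]
To bound $\lambda\|F\|_{\omega_0}$, pair $(\Delta+\lambda^2)F$ with $\zeta^2F$, where $\zeta\in C_c^\infty(\omega_1)$ is real and equals $1$ on $\omega_0$. We obtain, uniformly in $r$ and $\lambda$,
\begin{equation}\label{frozen}
\|\nabla F\|\le C\bigl(\|\nabla F\|_{\omega_1}+\|(\Delta+\lambda^2)F\|+\|F\|\bigr).
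\end{equation}
Decrease $r_0$ so that $\Theta_r^{-1}(\omega_1)\subset\omega_2$ for $|r|\le r_0$.

\emph{Step 2: change of variables.} Write
\[
U=\ell^{-d/2}e^{i\ell'|x|^2/4\ell}\,\widetilde U(s,y),\qquad y=x/\ell,\qquad s=\int_0^t\ell^{-2}.
\]
This transforms $P$ into $\ell^{-2}(i\partial_s+\Delta_y-\frac14\ell^3\ell''|y|^2)$. Put $V=\widetilde U\circ\Theta_{r(s)}$, where $r(s)=\delta t$. If $t_0$ is small, then $\ell(t)\Theta_{\delta t}(\omega_2)\subset\omega_3$ for $t\le t_0$, and $r$ extends smoothly to $\R$ with $|r|\le r_0$ and $|r'|\le2\delta$.

Let $A(s)$ be the pull-back of $\Delta$ by $\Theta_{r(s)}$. Put $D=i\partial_s$ and $\mathcal P=D+A(s)$. From now on, norms are taken over $\R\times\Omega$, or over $\R\times\omega_2$ where indicated. It suffices to prove
\begin{equation}\label{red2}
\|\nabla V\|\le C\mathcal O,\qquad \mathcal O:=\|\nabla V\|_{\omega_2}+\|\mathcal PV\|+\|V\|,
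\end{equation}
with $C$ independent of $\ell$ and of small $\delta$. Indeed, the omitted terms are a bounded potential and a first order operator with coefficients $O(\delta)$, and the latter can be absorbed.

\emph{Step 3: localization in time frequency.} Let $0<\eta\le1$ and $\delta\le\eta^2$. Constants below do not depend on $\eta$. For $\lambda\ge1$ put
\[
R=\Bigl(1+i\,\frac{D-\lambda^2}{\eta\lambda}\Bigr)^{-1}.
\]
Then $[\mathcal P,R]=-(\eta\lambda)^{-1}RA'R$. Elliptic regularity gives $\|A'F\|\le C\delta(\|\mathcal PF\|+\|DF\|)$ for $F$ vanishing on the boundary. For small $\eta$ it follows that
\[
\|\mathcal PRF\|\le2\|R\mathcal PF\|+C\eta\lambda^{-1}\|DRF\| .
\]
Apply \eqref{frozen} to $R^3V$ at each time, writing $A+\lambda^2=\mathcal P-(D-\lambda^2)$. Three uses of the last inequality give
\[
\|\nabla R^3V\|\le C\bigl(\|\nabla RV\|_{\omega_2}+\|R\mathcal PV\|+\|RV\|+\eta\lambda^{-1}\|DRV\|+\eta\lambda\|R^2V\|\bigr).
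\]

We square this and integrate over $\lambda\ge1$ against $d\lambda/\eta$. At the value $\xi$ of $D$,
\[
|R|^2=\frac{\eta^2\lambda^2}{\eta^2\lambda^2+(\xi-\lambda^2)^2}\le\frac{\eta^2}{\eta^2+(\lambda-|\xi|^{1/2})^2}.
\]
Also $\xi^2\lambda^{-2}|R|^2\le2\eta^2$ when $\lambda<|\xi|^{1/2}/2$. Hence
\[
\int_1^\infty|R|^2\frac{d\lambda}\eta\le\pi,\qquad
\int_1^\infty\bigl(\xi^2\lambda^{-2}|R|^2+\lambda^2|R|^4\bigr)\frac{d\lambda}\eta\le C(1+|\xi|).
\]
If $\xi\ge1$, then $|R|^2\ge1/5$ for $\xi^{1/2}\le\lambda\le\xi^{1/2}+\eta$. With $V^+=1_{[1,\infty)}(D)V$, Plancherel's theorem now gives
\begin{equation}\label{plus}
\|\nabla V^+\|\le C\mathcal O+C\eta\,\||D|^{1/2}V\| .
\end{equation}

The definition of $\mathcal P$ yields $\|DV\|_{L^2H^{-1}}\le C(\|\nabla V\|+\mathcal O)$. By interpolation, $\||D|^{1/2}V\|$ obeys the same bound. By G\aa rding's inequality,
\[
\|\nabla V\|^2\le C\langle DV,V\rangle+C\mathcal O^2\le C\langle DV,V^+\rangle+C\mathcal O^2\le C(\|\nabla V\|+\mathcal O)\|\nabla V^+\|+C\mathcal O^2 .
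\]
Together with \eqref{plus}, these bounds give $\|\nabla V\|\le C\mathcal O+C\eta\|\nabla V\|$. Fixing $\eta$ small proves \eqref{red2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Choose $t_0\le\tau$ so that Lemma \ref{hautus} and \eqref{shift} apply. Fix a real $\kappa\in C_c^\infty(0,t_0/2)$ with $\int\kappa^2=1$. Let $j=k-1\ge1$, $U=X^ju$ and $\overline E=\int\kappa^2E\,dt$.

Near $\overline\omega$ we have $U=\partial_t^ju$ and $PU=0$. Apply Lemma \ref{hautus} to $\kappa U$, then \eqref{in2} with $t'=t_0$, and then \eqref{shift}:
\begin{align*}
\overline E&\le C\sup_t\|\nabla U(t)\|_{\omega_3}^2+C_j\mathcal E\\
&\le CE(t_0)+C_j\bigl(N_k(u)^2+\mathcal E\bigr)\\
&\le Ce^{-(2j+1)c_0t_0}\,\overline E+C_j\bigl(N_k(u)^2+\mathcal E\bigr).
\end{align*}
The constant $C$ does not depend on $j$. For large $j$ we can therefore absorb the first term, and \eqref{equiv} gives
\[
S_{2j+1}^2\le C_j\bigl(N_k(u)^2+S_{2j}S_{2j+1}\bigr).
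\]
Interpolate $S_{2j}$ between $S_{2j+1}$ and $S_0=\|u_0\|$. This yields $S_{2k-1}\le C_k(N_k(u)+\|u_0\|)$, which proves \eqref{gen}.

Suppose the last term cannot be omitted. Then there are smooth solutions with $S_{2k-1}=1$ and $N_k\to0$, and their masses stay away from zero. Pulled back to $\Omega$, they are bounded in $C(H^3)\cap C^1(H^1)$. A subsequence converges in $C(H^1)$ to a non-zero solution that vanishes on $(0,\tau)\times\Gamma$. Its extension to $[0,\infty)$ contradicts Theorem \ref{unique} in each of the three cases.
\end{proof}

\subsection{Observability for linear moving walls}

\subsubsection{Star-shaped domains}

\begin{proof}[Proof of Theorem \ref{linear}]
Fix $\omega_0\Subset\omega_1\Subset\omega_2\Subset\omega$. Choose $t_1\in(0,\tau)$ with $\ell(t)\omega_1\subset\omega_2$ for $t\le t_1$, and put $T=t_1/\ell(t_1)$. We first show that $z=e^{-isH}z_0$, with $z_0\in H^1_0$, satisfies
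\begin{equation}\label{H1obs}
\|\nabla z_0\|\le C\Bigl(\sup_{0\le s\le T}\|\nabla z(s)\|_{\omega_1}+\|z_0\|\Bigr).
\end{equation}

Let $\kappa\in C_c^\infty(0,T)$ equal $1$ near $[T/3,2T/3]$, and let $\zeta\in C_c^\infty(\omega_1)$ equal $1$ on $\omega_0$. Put $g=\kappa\zeta z$ and $D=i\partial_s$. We have $H^{1/2}z=|D|^{1/2}z$. Off the diagonal, the kernel of $|D|^{1/2}$ is a multiple of $|s-s'|^{-3/2}$. So for $T/3\le s\le 2T/3$,
\[
\|\zeta H^{1/2}z(s)-|D|^{1/2}g(s)\|\le C\|z_0\| .
\]
Moreover, by the equation,
\[
\||D|^{1/2}g\|_{\R\times\Omega}^2\le\|Dg\|_{L^2H^{-1}}\|g\|_{L^2H^1_0}\le C\|z\|_{L^2(0,T;H^1(\omega_1))}^2 .
\]
Applying \eqref{O} to $H^{1/2}z$ on $[T/3,2T/3]$ proves \eqref{H1obs}.

Now take $z=H^{k-1}w$, so that $\|\nabla z(s)\|=|u_0|_{2k-1}$ for all $s$. Near $\overline\omega$ put $U=(i\partial_t)^{k-1}u=(-\Delta)^{k-1}u$. The points $x/\ell(t)$ with $x\in\overline\omega$ and $0\le t\le\tau$ form a compact subset of $\Omega$. By interior elliptic regularity and \eqref{DRf}, we have $U\in C([0,\tau];H^1(\omega))$ and
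\begin{equation}\label{lead}
\|U\|_\omega+\bigl\|\nabla U-\ell^{1-2k}\,\ell^{-d/2}e^{i\varepsilon|x|^2/4\ell}(\nabla z)(s,x/\ell)\bigr\|_\omega\le C_k|u_0|_{2k-2}.
\end{equation}
Use \eqref{H1obs} and \eqref{lead}, then \eqref{in2} with $t'=\tau$, and then \eqref{lead} again:
\begin{align*}
|u_0|_{2k-1}&\le C\ell(t_1)^{2k-1}\sup_{t\le t_1}\|\nabla U(t)\|_{\omega_2}+C_k|u_0|_{2k-2}\\
&\le C\ell(t_1)^{2k-1}\|\nabla U(\tau)\|_\omega+C_k\bigl(N_k(u)+|u_0|_{2k-2}\bigr)\\
&\le C\Bigl(\frac{\ell(t_1)}{\ell(\tau)}\Bigr)^{2k-1}|u_0|_{2k-1}+C_k\bigl(N_k(u)+|u_0|_{2k-2}\bigr).
\end{align*}
Once $t_1$ is fixed, $C$ depends on neither $k$ nor $\tau$. The first term can thus be absorbed if $k$ is large, and for every $k\ge1$ if $\tau$ is large.

If the asserted estimate failed, there would be data with $|u_0^n|_{2k-1}=1$ and $N_k(u^n)\to0$. By what we have proved, $|u_0^n|_{2k-2}$ would stay away from zero. Since $H$ has compact resolvent, a weak limit would give a non-zero solution that vanishes on $(0,\tau)\times\Gamma$. This contradicts Theorem \ref{unique}(a).
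\end{proof}

\subsubsection{The cube}

We use two known facts about solutions $V$ of the free Schrödinger equation on $\T^d=(\R/2\mathbb Z)^d$ with $\|V(0)\|=1$.
\begin{itemize}
\item[(T1)] Every weak limit of measures $|V|^2\,ds\,dy$ is absolutely continuous on $\R\times\T^d$. This is due to Bourgain \cite{Bo}; see also \cite{AM} and \cite[Theorem 1]{Bu}.
\item[(T2)] For each non-empty open $O\subset\R\times\T^d$ there is $c_O>0$ such that $\int_O|V|^2\ge c_O$ for all such $V$. This is due to Jaffard \cite{Ja} and Komornik \cite{Ko}; see also \cite{AM}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{cube}]
The norm $|\cdot|_1$ is equivalent to the $H^1_0$ norm. Suppose that $|u_0^n|_1=1$ and $N_1(u^n)\to0$. By Theorem \ref{unique}(a), $u_0^n\rightharpoonup0$ in $H^1_0$. We shall show that the energy in $\omega$ is asymptotically constant in time and also asymptotically equidistributed. The expansion makes this impossible.

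\emph{Step 1: the defect measure.} Extend the functions $w^n$ of \eqref{DRf} to $\T^d$ by odd reflections. Put $W^n=(-\Delta)^{1/2}w^n$ and $I=(0,\tau/\ell(\tau))$. After extracting a subsequence, there is a positive measure $\mu$ on $I\times\T^d\times S^{d-1}$ such that
\[
\int\langle A(s)W^n,W^n\rangle\,ds\to\int a\,d\mu
\]
for every smooth, compactly supported family $A(s)$ of classical pseudodifferential operators of order zero with principal symbol $a(s,y,\theta)$; see \cite{DGL}.

Fourier multipliers commute with the flow. So the $(s,\theta)$-marginal of $\mu$ has the form $ds\otimes\nu$, where $\nu$ has mass $2^d$. Commuting the equation with operators of order $-1$ gives $\theta\cdot\nabla_y\mu=0$.

Disintegrate $\mu$ over $\nu$ into measures $\mu_\theta$ on $I\times\T^d$. Let $a$ be smooth on the sphere with $\int|a|^2d\nu=1$, and let $V^n$ be the image of $W^n$ under the Fourier multiplier $a(\xi/|\xi|)$. The $V^n$ are solutions, their norms tend to $1$, and
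\[
|V^n|^2\,ds\,dy\rightharpoonup\int|a(\theta)|^2\mu_\theta\,d\nu(\theta).
\]
Let $|a|^2$ approximate normalized indicators of small balls, and use the Besicovitch differentiation theorem. A diagonal argument shows that, for $\nu$-almost every $\theta$, the measure $\mu_\theta$ is itself a weak limit as in (T1). Therefore
\[
\mu=\rho(s,y,\theta)\,ds\,dy\,d\nu(\theta),\qquad\theta\cdot\nabla_y\rho=0 .
\]
By (T2), for $\nu$-almost every $\theta$ the density $\rho(\cdot,\cdot,\theta)$ does not vanish on any non-empty open set. By \eqref{DRf}, the defect measure of $\nabla u^n$ in the original variables is $\varrho\,dt\,dx\,d\nu$, where
\begin{equation}\label{dens}
\varrho(t,x,\theta)=\ell^{-d-2}\rho(t/\ell,x/\ell,\theta).
\end{equation}
In particular, the limit of $|\nabla u^n|^2\,dt\,dx$ gives small mass to thin collars of $\Gamma$.

\emph{Step 2: approximation by a Dirichlet solution in $\omega$.} The function $g^n=u^n-\Pi u^n$ is harmonic and bounded in $H^1(\omega)$. It tends weakly to zero at each time, hence strongly in $H^1_{\rm loc}(\omega)$. We have
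\[
\|\nabla g^n\|_\omega^2=\int_\omega\nabla u^n\cdot\nabla\overline{g^n}.
\]
Splitting $\omega$ into a compact set and a thin collar shows that $g^n\to0$ in $L^2(0,\tau;H^1(\omega))$. Put $z^n=e^{-itH_\omega}\Pi u_0^n$. By \eqref{in1},
\begin{equation}\label{close}
u^n-z^n\to0\quad\text{in }L^2(0,\tau;H^1(\omega)).
\end{equation}

\emph{Step 3: reflection at $\Gamma$.} In this step and the next, $d\ge2$. We derive directly the part of the reflection law for defect measures \cite{GeL} that we need.

Choose a point of $\Gamma$ farthest from the origin. In a small ball $B$ around it, $\Gamma_0=\Gamma\cap B$ is strictly convex and its Gauss map is a diffeomorphism onto an open set. Let
\[
M=\varphi(t,x)\,Y_1\cdots Y_{2j+1},\qquad m(t,x,\theta)=\varphi(t,x)\prod_l\bigl(Y_l(x)\cdot\theta\bigr),
\]
where $j\ge0$, $\varphi\in C_c^\infty((0,\tau)\times B)$, and the $Y_l$ are smooth vector fields tangent to $\Gamma$.

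The solutions $Z^n=H_\omega^{-j}z^n$ are bounded in $H^{2j+1}(\omega)$ and tend to zero in $H^{2j}(\omega)$, uniformly in time. If $z^n$ is a finite sum of modes, then $MZ^n$ vanishes on $\Gamma$, and so $\iint[P,M]Z^n\,\overline{z^n}=0$. Modulo a spatial operator of order $2j+1$, we have $[P,M]=2\sum_l\partial_l\circ M_l$, where $M_l$ is obtained by differentiating the coefficients of $M$ in $x_l$. One integration by parts gives
\[
\Bigl|\sum_l\int_0^\tau\!\!\int_\omega M_lZ^n\,\partial_l\overline{z^n}\Bigr|\le C_M\|z^n(0)\|_{H^1}\|z^n(0)\|_\omega .
\]
By density this holds for our $z^n$, and the right side tends to zero.

We pass to the limit on the left. On compact subsets of $\omega$, use $(-\Delta)^jZ^n=z^n$, an interior parametrix, and \eqref{close}. Thin collars contribute arbitrarily little, by the Cauchy--Schwarz inequality, \eqref{close} and Step 1. Thus
\[
\int_{S^{d-1}}\int_0^\tau\!\!\int_\omega(\theta\cdot\nabla_xm)\,\varrho\,dx\,dt\,d\nu=0 .
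\]

The density $\varrho$ is constant on lines of direction $\theta$. This defines the measure
\[
d\beta=\varrho\,|\theta\cdot\n|\,dt\,d\sigma\,d\nu\quad\text{on }(0,\tau)\times\Gamma_0\times S^{d-1}.
\]
It is finite, because a line meets $\Gamma_0$ at most twice. Integration along the lines gives
\[
\int m\,\operatorname{sgn}(\theta\cdot\n)\,d\beta=0 .
\]
Choosing the $Y_l$ among the tangential parts of the coordinate fields, we obtain all odd monomials in $\theta'=\theta-(\theta\cdot\n)\n$. By polynomial approximation, the image of $\operatorname{sgn}(\theta\cdot\n)\beta$ in the variables $(t,x,\theta')$ is invariant under $\theta'\mapsto-\theta'$.

Let $h$ be a bounded even Borel function on the sphere, and put $\theta^x=\theta-2(\theta\cdot\n)\n$. The difference $h(\theta)-h(\theta^x)$ is odd under $\theta\mapsto\theta^x$ and even under $\theta\mapsto-\theta$. So it equals $\operatorname{sgn}(\theta\cdot\n)$ times a function of $(x,\theta')$ that is odd in $\theta'$. We conclude that
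\begin{equation}\label{refl}
\int h(\theta)\,d\beta=\int h(\theta^x)\,d\beta .
\end{equation}

\emph{Step 4: resonant directions carry no mass.} Let $\mathcal R$ be the set of directions orthogonal to some $p\in\mathbb Z^d\setminus\{0\}$. For fixed $\theta$ and $p$, the condition $p\cdot\theta^x=0$ reads
\[
2(\theta\cdot\n)(p\cdot\n)=p\cdot\theta .
\]
The left side is a polynomial in $\n$ that is not constant on the sphere. By the choice of $\Gamma_0$, the condition holds only on a null subset of $\Gamma_0$. Hence the right side of \eqref{refl} vanishes for $h=1_{\mathcal R}$, and so does the left side.

For $\nu$-almost every $\theta\in\mathcal R$, the density $\varrho(\cdot,\cdot,\theta)$ therefore vanishes on almost all lines of direction $\theta$ that cross $\Gamma_0$ transversally, at almost all times. These lines fill a non-empty open set. By Step 1, $\nu(\mathcal R)=0$. If $d=1$, then $\mathcal R$ is empty and the same conclusion holds.

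\emph{Step 5: conclusion.} For $\theta\notin\mathcal R$, translation in the direction $\theta$ is ergodic on $\T^d$. Hence $\rho=2^{-d}$ almost everywhere. By \eqref{dens} and \eqref{close},
\[
\|\nabla z^n(t)\|_\omega^2\longrightarrow|\omega|\,(1+\varepsilon t)^{-d-2}
\]
in the sense of distributions on $(0,\tau)$. The left side does not depend on $t$. Since $\varepsilon>0$, this is a contradiction.
\end{proof}

\subsubsection{The loss of one derivative}

\begin{proof}[Proof of Proposition \ref{sharp}]
Fix a non-zero $g\in C_c^\infty(1,2)$ and put $g_n=g(n/L)$, with $L$ large. Take
\[
w_0(y)=\sum_n g_n\,e^{i\pi an^2}\sin(n\pi y).
\]
Then $|u_0|_r\asymp L^{r+1/2}$. Since $a/\ell=a(1-\varepsilon s)=a-\pi s$, expanding the sine gives
\[
2i\,w(s,a/\ell)=\sum_n(g_n-g_{n+1})\,e^{i\pi an(n+1)}e^{-i\pi^2n(n+1)s}.
\]
There are $O(L)$ non-zero coefficients, each of size $O(1/L)$, and the frequencies are $O(L^2)$. Parseval's identity and \eqref{DRf} give $N_k(u)\le C_kL^{2k-1/2}$. Letting $L\to\infty$, we see that the inequality $|u_0|_r\le CN_k(u)$ forces $r\le2k-1$.
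\end{proof}

\section{Controllability of the dual problem}

In the setting of Theorem \ref{linear} or Theorem \ref{cube}, consider the equation with a single source supported on $\Gamma$:
\begin{equation}\label{dual}
i\partial_t\psi+\Delta\psi=g\,\delta_\Gamma\ \text{ in }\Omega_t,\qquad\psi=0\ \text{ on }\partial\Omega_t,\qquad\psi(0)=\psi_0 .
\end{equation}
The control $g$ lies in the antidual $\mathcal G_k$ of $H^k(0,\tau;L^2(\Gamma))$. The final state is defined by transposition:
\[
i\langle\psi(\tau),u(\tau)\rangle-i\langle\psi_0,u_0\rangle=\langle g,u|_\Gamma\rangle
\]
for all solutions of \eqref{S} with $|u_0|_{2k+1}<\infty$. These solutions have $N_k(u)<\infty$, by interior regularity.

\begin{corollary}
Let $k\ge k_0$ under the assumptions of Theorem \ref{linear}, or let $k=1$ under those of Theorem \ref{cube}. For all $\psi_0\in H^{-1}(\Omega)$ and $\psi_1\in H^{-1}(\Omega_\tau)$ there is $g\in\mathcal G_k$ such that the solution of \eqref{dual} satisfies $\psi(\tau)=\psi_1$, and
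\[
\|g\|_{\mathcal G_k}\le C_k\bigl(\|\psi_0\|_{H^{-1}}+\|\psi_1\|_{H^{-1}}\bigr).
\]
\end{corollary}

\begin{proof}
By \eqref{DRf} and the observability estimate, $\|u_0\|_{H^1}+\|u(\tau)\|_{H^1}\le C_kN_k(u)$. So the antilinear form
\[
u|_\Gamma\mapsto i\langle\psi_1,u(\tau)\rangle-i\langle\psi_0,u_0\rangle
\]
is well defined and bounded on a subspace of $H^k(0,\tau;L^2(\Gamma))$. Any Hahn--Banach extension is a control with the required properties.
\end{proof}

\end{document}
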